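# Reshuffled Sweeps for Influence Maximization with A Partition Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization under a partition matroid reduces to maximum coverage over sampled reverse reachable sets. The algorithm AMP-PM of Huang et al. sweeps over the partitions $m$ times, in an order that is left arbitrary, and guarantees the ratio $1-(1+1/m)^{-m}=1-1/e-\Theta(1/m)$. We ask how much can be gained from the order.

We propose SAMP, which uses a fresh uniformly random order in each sweep and updates only a prefix of that order. Its expected ratio is at least $1-1/e-9/(4m^2)$, so $O(1/\sqrt\epsilon)$ sweeps replace $O(1/\epsilon)$. With two sweeps it achieves $2-\sqrt2\approx0.586$, compared with $5/9$.

These guarantees still hold when the pool of candidates offered by a partition changes from visit to visit as a function of the past. The benchmark is then any solution that stays available throughout. For such changing pools, we prove matching limits for all algorithms whose memory is sublinear in the pool size: two sweeps cannot beat $2-\sqrt2$, and $m$ sweeps must lose $\Omega(1/m^2)$. For pools that never change, we leave open whether the rate $1/m^2$ can be improved.

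## 1 Introduction

Influence maximization (IM) selects seeds in a social network so that their cascade reaches as many users as possible [2]. Huang et al. [1] observe that many of its variants share a matroid constraint, most often a partition matroid. The ground set can be far larger than the solution, and it is naturally read one partition at a time.

**Example 1 (Revenue Maximization).** Each user promotes at most one of $T$ campaigns. A partition consists of the $T$ user-campaign pairs of one user, so reading every partition once is one scan of the users. ∎

**Example 2 (Recommendation).** In the deployment reported in [1], each user receives two game maps, and the ground set has 277.5 million user-map pairs. In such a service, the candidates shown for a user may also differ from one scan to the next. ∎

The algorithm AMP-PM [1] handles these problems with $m$ sweeps over the partitions, followed by a rounding step. Its guarantee is $1-(1+1/m)^{-m}$, which approaches $1-1/e$ at rate $1/m$. Line 3 of its search routine takes the next partition arbitrarily, and the analysis makes no use of this freedom. Hence we ask:

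> *If the partitions are reshuffled before every sweep, how many sweeps does a $(1-1/e-\epsilon)$-approximation need?*

Known results do not answer this. The Poisson process of [7] makes only $O(\log(1/\epsilon))$ expected visits per partition, but it draws partitions with replacement, which a sweep forbids. Streaming algorithms for random order [9, 10] need the individual elements to be scattered at random, whereas here a partition arrives as one block. For adversarial streams in a fixed order, $\Omega(1/\epsilon)$ passes are necessary [11]. To our knowledge, no bound below $O(1/\epsilon)$ sweeps was known independently of the rank.

Our contributions are as follows.

- We propose SAMP, which achieves $1-1/e-\epsilon$ in expectation with $\lceil 3/(2\sqrt\epsilon)\rceil$ reshuffled sweeps. It keeps one element per unit of capacity and needs no rounding (§4).
- We give its guarantee for every $m$ as an explicit product. Two, three and four sweeps give guarantees that AMP-PM first reaches with 4, 8 and 14 sweeps (§4.3).
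- For changing pools and memory sublinear in the pool size, we prove that $2-\sqrt2$ is the exact threshold for two sweeps, and that $\Theta(1/\sqrt\epsilon)$ sweeps are necessary and sufficient for $1-1/e-\epsilon$ (§5).

## 2 Preliminaries

### 2.1 Terminology and Notations

**Partition matroids.** The ground set $U$, of size $n$, is divided into partitions $U_1,\dots,U_h$ with capacities $k_l\le|U_l|$. A set is independent if it has at most $k_l$ elements in each $U_l$. We write $r=\sum_lk_l$ and $k^*=\max_lk_l$.

**Objectives.** Let $f:2^U\to\mathbb R_+$ be monotone and submodular, and let $f(u\mid S)=f(S\cup\{u\})-f(S)$. Our main case is the coverage function
$$\Lambda_{\mathcal R}(S)=|\{R\in\mathcal R:R\cap S\neq\emptyset\}|$$
of a collection $\mathcal R$ of reverse reachable (RR) sets. Up to scaling, it estimates the influence objective [1, 3].

**Table 1: Frequently used notations.**

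| Notation | Description |
|---|---|
| $r,\ m$ | The numbers of slots and of sweeps. |
| $O=\{o_1,\dots,o_r\}$ | The benchmark solution. |
| $t_j,\ \delta_j$ | The schedule, and the active fraction of sweep $j$. |
| $\tau_{j,i}$ | The timestamp of slot $i$ in sweep $j$. |
| $D,\ N,\ s$ | The pool size, number of RR sets and memory size in §5. |

### 2.2 Problem Formulation

We replace each partition $U_l$ by $k_l$ *slots*, so there are $r$ slots in total. With unit capacities, slots and partitions coincide.

**Definition 1 (Sweeps).** A *visit* to a slot presents a *pool* of elements from its partition. A *sweep* visits each slot exactly once. Sweeps are *reshuffled* if their orders are independent uniformly random permutations of the slots. At the end, the algorithm outputs for each slot one element that appeared in one of that slot's pools.

The output is always independent. Two slots may choose the same element, which then counts once.

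**Definition 2 (Pools).** With *fixed pools*, every pool is the whole partition, and the benchmark $O$ is an optimal base. With *changing pools*, a pool may depend on everything that has happened up to the visit and on the coins of the process generating the pools, but not on the future order. The benchmark is then any $O=\{o_1,\dots,o_r\}$, fixed before the first sweep, such that $o_i$ belongs to every pool of slot $i$.

Fixed pools are a special case of changing pools. An algorithm has ratio $\rho$ if its output $S$ satisfies $\mathbb E[f(S)]\ge\rho f(O)$.

### 2.3 Existing Solutions

**Greedy [4].** One sweep that picks the largest marginal gain in each slot has ratio $1/2$.

**AMP-PM [1].** Every visit adds weight $1/m$ to an element with the largest partial derivative of the multilinear extension. The fractional solution is then rounded without loss. For fixed pools, the ratio $1-(1+1/m)^{-m}$ holds deterministically and for every order.

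**GS-Poisson [7].** This algorithm keeps one base, scaled by a weight $t$ that grows from $\epsilon$ to $1$. At rate $r/t$, it re-optimizes a uniformly random slot. Its ratio is $(1-\epsilon)(1-1/e)$, with $r\ln(1/\epsilon)$ expected visits.

## 3 Related Work

The ratio $1-1/e$ for a matroid constraint is due to Calinescu et al. [5], with a faster version in [6]. It is optimal for coverage unless P = NP [19]. Recent work on IM removes the dependence on the budget from the cost of RR sampling [20, 21]. That work is complementary to ours, which concerns element selection.

In adversarial streams, Norouzi-Fard et al. [8] obtain $1-(1+1/m)^{-m}-\epsilon$ in $m$ passes under a cardinality constraint. For matroids, Feldman et al. [9] reach $1-1/e-\epsilon$ in $O(\epsilon^{-3})$ passes, or in $O(\epsilon^{-2}\log\epsilon^{-1})$ passes when all elements are reshuffled for each pass. Buchbinder et al. [10] improve on the random-order result. The recent paper [11] proves that small-memory algorithms need $\Omega(1/\epsilon)$ passes in a fixed order, already under a cardinality constraint.

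A single sweep over randomly ordered partitions has been studied as online submodular welfare. There, Greedy exceeds $1/2$ [12], and it achieves at least $0.5096$ [13]. Our changing pools are related to the adversarial injections of Garg et al. [17], but they may react to the order revealed so far.

We use three ideas from earlier work:

- Replacing elements at a rate inversely proportional to a growing weight comes from GS-Poisson [7], which is the closest work to our algorithm. What we add is a way to do this without replacement, and the analysis of the resulting loss.
- Our hard instance builds on the triangular instance for online matching [15] and its use for coverage [14].
- Hiding an optimal element among identically distributed ones is standard in streaming lower bounds [16]. It rests on the usual information argument for the index problem [18].

## 4 Element Selection with Reshuffled Sweeps

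We describe SAMP (Shuffled AMP) in §4.1, bound its progress in one sweep in §4.2, and derive its ratio and running time in §4.3. *All proofs are in Appendix A.*

### 4.1 Overview

**Main idea of existing solutions.** At any moment, the marginal gains of $o_1,\dots,o_r$ add up to at least the value still missing. A visit to slot $i$ finds an element at least as good as $o_i$. A visit to a uniformly random slot therefore collects a fair share of the missing value.

**Limitations of existing solutions.** Within a sweep, the next slot is uniform only among those not yet visited. The missing value may have shifted to slots that the sweep has already passed. This effect grows with the fraction of slots passed, and AMP-PM gives full weight to visits up to the very end of each sweep.

**Our proposal.** After the first sweep, SAMP updates only a prefix of each random order. An update discards the slot's previous pick. Each new pick is chosen greedily against the earlier picks that will survive to the end. These survivors are unknown, but their distribution is explicit.

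A *schedule* is a sequence $0=t_0<t_1<\dots<t_m=1$. Let $\delta_j=1-t_{j-1}/t_j$. Then $\delta_1=1$ and
$$\prod_{l>j}(1-\delta_l)=t_j. \tag{1}$$

**Algorithm 1: SAMP$(t_1,\dots,t_m)$**

1. **for** $j=1,\dots,m$ **do**
2. &emsp; Draw $r$ independent uniform numbers in $[0,1]$. Assign them in increasing order to the visits of sweep $j$, and let $\tau_{j,i}$ be the number of slot $i$.
3. &emsp; **for** each visit to a slot $i$ with $p=\tau_{j,i}\le\delta_j$ **do**
4. &emsp;&emsp; For $l\ne i$, set $x_l\gets t_j$ if slot $l$ has been visited in this sweep, and $x_l\gets t_{j-1}/(1-p)$ otherwise.
5. &emsp;&emsp; Let $\Omega$ include the current pick $a_l$ of each slot $l\ne i$ independently with probability $x_l$.
6. &emsp;&emsp; $a_i\gets$ an element $u$ of the pool that maximizes $\mathbb E[f(u\mid\Omega)]$.
7. **return** $\{a_1,\dots,a_r\}$

In the first sweep, unvisited slots have no pick and have $x_l=0$. Line 6 uses exact values of the multilinear extension, which are easy to compute for coverage (§4.3). Since the sweeps are reshuffled, all the timestamps $\tau_{j,i}$ are independent and uniform.

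**Example 3 (Two Sweeps).** Let $t_1=\sqrt2-1$. The first sweep fills every slot, treating each earlier pick as present with probability about $0.414$. The second sweep replaces the picks in roughly the first $58.6\%$ of its order and ignores the remaining slots. ∎

### 4.2 Progress in One Sweep

A pick made for slot $i$ in sweep $j$ *survives* if $\tau_{l,i}>\delta_l$ for all $l>j$. For $0\le p\le\delta_j$, let $S_{j,p}$ be the set of surviving picks made before sweep $j$, or in sweep $j$ at timestamps at most $p$. Define $S^-_{j,p}$ in the same way with timestamps less than $p$.

These sets only grow with time. Almost surely, $S_{1,0}=\emptyset$, $S_{j+1,0}=S_{j,\delta_j}$, and $S_{m,\delta_m}$ is the output.

**Lemma 1.** *Condition on the past at a visit to slot $i$ with $\tau_{j,i}=p\le\delta_j$. Then $S^-_{j,p}$ has the distribution of $\Omega$ in Line 5. The new pick survives with probability $t_j$, independently of $S^-_{j,p}$.*

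The next lemma accounts for the slots that have already been passed. The current marginal gain of such a slot's benchmark element is at most its gain at the time of the visit, and that gain has already been credited to the algorithm.

**Lemma 2.** *For every sweep $j$,*
$$f(O)-\mathbb E[f(S_{j,\delta_j})]\le\varphi_j\cdot\big(f(O)-\mathbb E[f(S_{j,0})]\big),\qquad\text{where }\ \varphi_j=\frac{1+t_j\,(t_{j-1}/t_j)^{1+t_j}}{1+t_j}.$$

### 4.3 Putting It Together

**Correctness.** The factor $\varphi_j$ differs from the ideal factor $e^{-(t_j-t_{j-1})}$ only by a cubic term. For comparison, the factor $1/(1+1/m)$ of AMP-PM differs from $e^{-1/m}$ by a quadratic term.

**Lemma 3.** *If $t_j=(j/m)^{3/2}$, then $\prod_{j=1}^m\varphi_j\le 1/e+9/(4m^2)$.*

We now multiply the inequalities of Lemma 2. For $m=2$, the product is $(1+t_1^2)/(2(1+t_1))$, which equals $\sqrt2-1$ at $t_1=\sqrt2-1$. This gives the following theorem.

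**Theorem 1.** *Let $f$ be nonnegative, monotone and submodular, and let the sweeps be reshuffled. With fixed or changing pools, the output $S$ of SAMP satisfies*
$$\mathbb E[f(S)]\ge\Big(1-\prod_{j=1}^m\varphi_j\Big)f(O).$$
*In particular, the ratio is at least $1/2$ for $m=1$, at least $2-\sqrt2$ for $m=2$ and $t_1=\sqrt2-1$, and at least $1-1/e-9/(4m^2)$ for every $m$ and $t_j=(j/m)^{3/2}$.*

**Table 2: Guarantees for small $m$, rounded down.**

| $m$ | AMP-PM | SAMP | Schedule | Sweeps for AMP-PM to match |
|---|---|---|---|---|
| 2 | 0.5555 | 0.5857 | $\sqrt2-1,\ 1$ | 4 |
| 3 | 0.5781 | 0.6099 | $0.22,\ 0.57,\ 1$ | 8 |
| 4 | 0.5904 | 0.6193 | $0.15,\ 0.38,\ 0.67,\ 1$ | 14 |

The guarantee of SAMP holds in expectation, whereas that of AMP-PM is deterministic. It transfers to an influence objective $\sigma$ in the usual way. Suppose that the scaled coverage is within $\epsilon'\max\sigma$ of $\sigma$ on all independent sets. Then a ratio $\rho$ for $\Lambda_{\mathcal R}$ gives a ratio $\rho-2\epsilon'$ for $\sigma$.

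**Running time.** Let $f=\Lambda_{\mathcal R}$ with fixed pools. For each $R\in\mathcal R$, we count the slots $l\ne i$ whose pick lies in $R$. Let $\alpha_R$ count those not yet visited in the sweep, and $\beta_R$ those already visited. With the convention $0^0=1$,
$$\mathbb E[f(u\mid\Omega)]=\sum_{R\ni u}\Big(1-\frac{t_{j-1}}{1-p}\Big)^{\alpha_R}(1-t_j)^{\beta_R}.$$
An update therefore costs time linear in the RR lists of its partition.

With the schedule of Lemma 3, a slot is updated $\sum_j\delta_j\le1+\ln(1/t_1)=1+\frac32\ln m$ times in expectation. Assume unit-cost arithmetic, powers and random draws. Then the expected running time is
$$O\Big(k^*\log(m+1)\cdot\big(n+\textstyle\sum_{R\in\mathcal R}|R|\big)+m\,(r+|\mathcal R|)\Big).$$
AMP-PM takes $O(k^*m\sum_R|R|)$ time. SAMP thus keeps the logarithmic number of updates of GS-Poisson while working in sweeps.

## 5 Limits under Changing Pools

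This section shows that Theorem 1 is tight for changing pools, exactly for $m\le2$ and up to the constant in $1/m^2$ in general.

An algorithm *uses $s$ bits* if it keeps at most $s$ bits between visits and computes its output from its final memory. Its computation is unrestricted, and its own coins and the orders are available for free. It names each output element by a sweep and a position in the pool.

With $N$ RR sets and pools of size $D$, SAMP uses $O(r(N+\log(mD)))$ bits, since it only stores its picks.

### 5.1 The Hard Instance

**Main idea.** Every RR set has a hidden owner slot, and $o_i$ covers the RR sets owned by slot $i$. Each pool hides $o_i$ among decoys drawn from the conditional distribution of $o_i$, given some partial information about the owners.

As a sweep proceeds, this information reveals which owners have been passed, and later decoys avoid their RR sets. The selected decoys thus cover the RR sets unevenly. An algorithm could try to compensate in later sweeps. To prevent this, a coin decides for each RR set and sweep whether the information is revealed during the sweep or only at its end.

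**Cells.** Fix integers $K,L\ge2$, and take $r=K^mL$ slots of unit capacity. The only level-$0$ *cell* is the set of all slots. In sweep $j$, every level-$(j-1)$ cell is cut into $K$ equal *blocks*, according to the order in which its slots are visited. These blocks are the level-$j$ cells.

Each slot thereby receives digits $(d_1,\dots,d_m)\in[K]^m$. Every digit string belongs to exactly $L$ slots.

**Owners and signals.** There are $N$ RR sets. An element is a slot together with the list of RR sets that it covers. Independently, each RR set receives a uniformly random owner $\omega\in[r]$ and coins $\xi_1,\dots,\xi_m\in\{0,1\}$. The coins are independent, and each equals $1$ with probability $\pi\in\{1/2,1\}$. The element $o_i$ covers the RR sets with owner $i$, so $O$ covers all $N$ of them.

Consider a visit $v=(j,i)$, and let $C$ be the level-$(j-1)$ cell of $\omega$. Call a block of $C$ *completed* if all its slots were visited in sweep $j$ before $v$. Define
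$$T_v=\begin{cases}C&\text{if }\xi_j=0,\\ \text{the block of }\omega&\text{if }\xi_j=1\text{ and that block is completed},\\ C\text{ minus its completed blocks}&\text{otherwise.}\end{cases}$$
The *signal* of the RR set at $v$ is $Z_v=(\xi_1,\dots,\xi_m,T_v)$.

For fixed orders and coins, the possible sets $T_v$ partition the slots, and this partition is refined as time passes. Hence $Z_v$ determines all earlier signals, and $\omega$ is uniform on $T_v$ given $Z_v$. Put
$$\lambda_v=\Pr[\omega=i\mid Z_v]=\frac{\mathbb I(i\in T_v)}{|T_v|}\le\frac1L.$$

**Pools.** The pool at $v=(j,i)$ has $D$ positions. A uniformly random position $\ell_v$ holds $o_i$. Every other position holds a fresh *decoy*, which covers each RR set independently with that set's probability $\lambda_v$.

The set $T_v$ depends on the orders only up to visit $v$. So these are changing pools in the sense of Definition 2.

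### 5.2 Analysis

Throughout this subsection, the orders are fixed and arbitrary. We first show that little memory leaves the algorithm with decoys only.

**Lemma 4.** *An algorithm that uses $s$ bits outputs some position $\ell_v$ of a visit $v$ with probability at most $mr\sqrt{s/D}+r/D$.*

Now consider a solution of decoys, in which slot $i$ takes its decoy from sweep $J(i)$. For $c\in[K]^{j-1}$ and $b\in[K]$, let $y_j(c,b)\in[0,1]$ be the fraction of slots in the level-$j$ cell $(c,b)$ that have $J(i)=j$. Let $(d_1,\dots,d_m)$ be the digits of the owner, which are uniform on $[K]^m$. With $c=(d_1,\dots,d_{j-1})$, define
$$A_j=\frac1K\sum_{b=1}^Ky_j(c,b),\qquad B_j=\sum_{b=1}^{d_j}\frac{y_j(c,b)}{K-b+1},\qquad X=\sum_{j=1}^m\big((1-\xi_j)A_j+\xi_jB_j\big).$$

**Lemma 5.** *Such a solution leaves a given RR set uncovered with probability at least $\mathbb E[e^{-X}]-1/L$. Moreover, $\mathbb E[A_j]=\mathbb E[B_j]$ for all $j$, and $\sum_j\mathbb E[A_j]=1$.*

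The following two bounds hold for every choice of $J$, including one made with hindsight.

**Lemma 6.** *Let $\pi=1$. If $m=1$, then $\mathbb E[e^{-X}]\ge1/2-2/K$. If $m=2$, then $\mathbb E[e^{-X}]\ge\sqrt2-1-3/K$.*

**Lemma 7.** *Let $\pi=1/2$. For every $m$, we have $\mathbb E[e^{-X}]\ge 1/e+1/(270m^2)-m/K$.*

Combining these lemmas with a union bound gives the main result of this section.

**Theorem 2.** *Let $\psi_1=1/2$, $\psi_2=2-\sqrt2$, and $\psi_m=1-1/e-1/(270m^2)$ for $m\ge3$. For every $m\ge1$ and $\epsilon\in(0,1)$, there are $r$ and $c_0>0$ such that the following holds for all large $D$. There is a changing-pool instance with $r$ unit-capacity slots, pools of size $D$, and $O_{m,\epsilon}(\log D)$ RR sets, on which every $m$-sweep algorithm that uses at most $c_0D$ bits satisfies*
$$\mathbb E[\Lambda_{\mathcal R}(S)]\le(\psi_m+\epsilon)\,\Lambda_{\mathcal R}(O).$$
*The orders may have any distribution that is independent of the coins of the instance.*

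**Corollary 1.** *Consider maximum coverage with changing pools and reshuffled sweeps, and algorithms that use $o(D)$ bits when $r$ is fixed and $N=O(\log D)$. The optimal ratio is $1/2$ for one sweep and $2-\sqrt2$ for two. For $m$ sweeps it is $1-1/e-\Theta(1/m^2)$, so ratio $1-1/e-\epsilon$ takes $\Theta(1/\sqrt\epsilon)$ sweeps.*

The assumption of changing pools cannot simply be dropped from Theorem 2. With fixed pools, one reshuffled sweep already exceeds $1/2$ [12, 13].

## 6 Conclusions

The order that AMP-PM leaves arbitrary can be used to reduce the number of sweeps quadratically. SAMP reaches $1-1/e-\epsilon$ in expectation with $O(1/\sqrt\epsilon)$ reshuffled sweeps, and $2-\sqrt2$ with two. Both results are optimal for changing pools and sublinear memory. It remains open whether fixed pools allow a faster rate than $1/m^2$, and what the exact threshold is for changing pools when $m\ge3$. Our results are theoretical, and we have not evaluated SAMP experimentally.

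## A Proofs

### A.1 Proofs for Results in Section 4

We condition on the coins of the pool process. Then $O$ is fixed, and the run is a function of the independent timestamps.

**Proof of Lemma 1.** Given the past, the timestamps of the unvisited slots in sweep $j$ are independent and uniform on $(p,1]$. Those of later sweeps are independent and uniform on $[0,1]$. Whether a pick survives depends only on the timestamps of its own slot, so different slots behave independently.

Picks that have been replaced do not survive, and this includes all earlier picks of slot $i$. A slot already visited in sweep $j$ has timestamp at most $p\le\delta_j$, so its current pick was made in this sweep. By Eq. (1), that pick survives with probability $t_j$. The same holds for the new pick of slot $i$.

For $j\ge2$, the current pick of an unvisited slot survives with probability
$$\frac{1-\delta_j}{1-p}\cdot t_j=\frac{t_{j-1}}{1-p}.$$
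These are the probabilities in Line 4. ∎

**Proof of Lemma 2.** We drop the index $j$ and write $t,\delta,\tau_i,S_p,S_p^-$. For $0\le p\le\delta$, define
$$g_i(p)=\mathbb E\big[f(o_i\mid S_p^-)\,\big|\,\tau_i=p\big],\qquad g(p)=\sum_{i=1}^rg_i(p),$$
$$G(p)=\mathbb E[f(S_p)]-\mathbb E[f(S_0)],\qquad \Gamma=f(O)-\mathbb E[f(S_0)].$$

*The gain of the algorithm.* The difference $f(S_p)-f(S_0)$ is the sum of the marginal gains of the surviving picks made up to time $p$ in this sweep. Each $\tau_i$ is uniform, so $G(p)=\int_0^p\gamma(z)\,dz$, where
$$\gamma(z)=\sum_i\mathbb E\big[\mathbb I(\text{the new pick }a_i\text{ survives})\,f(a_i\mid S_z^-)\,\big|\,\tau_i=z\big].$$
The pool contains $o_i$. By Lemma 1 and the choice in Line 6,
$$\gamma(z)\ge t\,g(z). \tag{2}$$

*The missing value.* Fix $p\le\delta$ with $p<1$, and fix a slot $i$. If $\tau_i=z\le p$, then $S_z^-\subseteq S_p$. Submodularity gives
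$$\mathbb E[f(o_i\mid S_p)\mid\tau_i=z]\le g_i(z).$$

For $z>p$, fix all other timestamps, and compare the run with $\tau_i=z$ to the run with $\tau_i=p$. Pools do not depend on the future, so the two runs make the same picks before time $p$. The picks of slots other than $i$ survive in one run exactly when they survive in the other. When $\tau_i=p$, no earlier pick of slot $i$ survives.

Hence $S_p^-$ in the run with $\tau_i=p$ is contained in $S_p$ in the run with $\tau_i=z$. This gives
$$\mathbb E[f(o_i\mid S_p)\mid\tau_i=z]\le g_i(p).$$

By monotonicity and submodularity, $\sum_if(o_i\mid S_p)\ge f(O)-f(S_p)$. We take expectations and integrate the two preceding bounds over $z$, obtaining
$$\Gamma-G(p)\le\int_0^pg(z)\,dz+(1-p)\,g(p). \tag{3}$$

*Solving the inequality.* By Eqs. (2) and (3), for almost every $p$,
$$(1-p)\,G'(p)\ge t\,\Gamma-(1+t)\,G(p).$$
Let $w(p)=t\Gamma/(1+t)-G(p)$. Then $(1-p)w'\le-(1+t)w$ almost everywhere. Since $w$ is absolutely continuous, $w(p)(1-p)^{-(1+t)}$ is non-increasing.

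Therefore $w(\delta)\le w(0)(1-\delta)^{1+t}$, where the case $\delta=1$ follows by continuity. Consequently,
$$\Gamma-G(\delta)=\frac{\Gamma}{1+t}+w(\delta)\le\Gamma\cdot\frac{1+t(1-\delta)^{1+t}}{1+t}.$$
As $1-\delta=t_{j-1}/t_j$, this is the claim. ∎

**Proof of Lemma 3.** Write $t=t_j$, $\delta=\delta_j$ and $\Delta=t_j-t_{j-1}=t\delta$. Direct integration gives
$$\varphi_j=1-t\int_0^\delta(1-z)^t\,dz\in[0,1].$$
We use $(1-z)^t\ge1+t\ln(1-z)$ and
$$-\int_0^\delta\ln(1-z)\,dz=\sum_{k\ge2}\frac{\delta^k}{k(k-1)}\le\frac{\delta^2}2+\frac{\delta^3}2.$$
Together with $e^{-\Delta}\ge1-\Delta+\Delta^2/2-\Delta^3/6$ and $t\le1$, these yield
$$\varphi_j\le1-\Delta+\frac{\Delta^2}2+\frac{\Delta^3}{2t}\le e^{-\Delta}+\frac{2\Delta^3}{3t}.$$

For the given schedule, $\Delta\le\frac32j^{1/2}m^{-3/2}$, so $2\Delta^3/(3t)\le9/(4m^3)$. Replace the factors $\varphi_j$ by $e^{-(t_j-t_{j-1})}$ one at a time. All factors lie in $[0,1]$, so each replacement lowers the product by at most $9/(4m^3)$. The final product is $1/e$. ∎

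### A.2 Proofs for Results in Section 5

**Proof of Lemma 4.** Fix the coins of the algorithm, and number the visits $1,\dots,mr$. Let $W$ denote all owners and coins of the RR sets. Let $\mathbf Z_v$ denote all their signals at visit $v$, and let $M_v$ be the memory after visit $v$.

In experiment $\mathcal E_v$, the first $v$ visits still draw their hidden positions, but they put fresh decoys there instead of benchmark elements. Thus $\mathcal E_0$ is the real experiment. In $\mathcal E_{mr}$, the output is independent of all hidden positions, so its $r$ entries hit one with probability at most $r/D$.

We compare $\mathcal E_{v-1}$ with $\mathcal E_v$. In both, $M_{v-1}$ is computed from decoys whose distribution depends on $W$ only through earlier signals, and these are determined by $\mathbf Z_v$. So $M_{v-1}$ is independent of $W$ given $\mathbf Z_v$. Also, $\ell_1,\dots,\ell_{v-1}$ are independent of everything else. From now on we condition on $\mathbf Z_v$ and $M_{v-1}$.

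Let $Y_1,\dots,Y_D$ be the pool of visit $v$, made to slot $i$, and write $\ell=\ell_v$. Given $\mathbf Z_v$, the element $o_i$ covers each RR set independently with probability $\lambda_v$, exactly as a decoy does. In both experiments, therefore, $Y_1,\dots,Y_D$ are independent, identically distributed, and independent of $\ell$. Hence $(M_v,\ell)$ has the same product distribution in both.

In $\mathcal E_v$, the variable $W$ is independent of $(M_v,\ell)$. In $\mathcal E_{v-1}$, it is independent of $\ell$, and it is independent of $M_v$ given $(\ell,Y_\ell)$. The Kullback–Leibler divergence of the distribution of $(M_v,\ell,W)$ in $\mathcal E_{v-1}$ from that in $\mathcal E_v$ is thus
$$I(M_v;W\mid\ell)\le I(M_v;Y_\ell\mid\ell)=\frac1D\sum_{d=1}^DI(M_v;Y_d)\le\frac{H(M_v)}D\le\frac sD$$
bits. The second inequality uses the independence of the $Y_d$. By Pinsker's inequality, the total variation distance is at most $\sqrt{s/D}$.

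After visit $v$, both experiments continue from $(M_v,W)$ by the same rule. So the joint distribution of the output and all hidden positions changes by at most $\sqrt{s/D}$. Summing over the $mr$ visits proves the lemma. ∎

**Proof of Lemma 5.** Write $\lambda_i$ for $\lambda_{(J(i),i)}$. Given the owner and coins of the RR set, the chosen decoys cover it independently. It is therefore uncovered with probability $\mathbb E\prod_i(1-\lambda_i)$.

We first show that $\sum_i\lambda_i=X$. In sweep $j$, only the slots in the owner's level-$(j-1)$ cell $C$ contribute.

- If $\xi_j=0$, each of them has $\lambda_i=1/|C|$. Those with $J(i)=j$ contribute $A_j$.
- If $\xi_j=1$, consider a slot in block $b$ of $C$. At its visit, exactly the blocks $1,\dots,b-1$ are completed. So $\lambda_i=0$ if $b>d_j$, and $\lambda_i=K/((K-b+1)|C|)$ otherwise. Those with $J(i)=j$ contribute $B_j$.

Since $\lambda_i\le1/L$, we have $1-\lambda_i\ge\exp(-\lambda_iL/(L-1))$. Using $Xe^{-X}\le1/e$ and $L\ge2$,
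$$\prod_i(1-\lambda_i)\ge e^{-X}\Big(1-\frac X{L-1}\Big)\ge e^{-X}-\frac1L.$$

Finally, $\Pr[d_j\ge b\mid c]=(K-b+1)/K$, so $\mathbb E[B_j]=\mathbb E[A_j]$. This common value is the fraction of all slots with $J(i)=j$, and these fractions sum to $1$. ∎

**Proof of Lemma 6.** For $y\in[0,1]^K$, let $P_0(y)=1$ and
$$P_d(y)=\prod_{b=1}^d\Big(1-\frac{y_b}{K-b+1}\Big)\le\exp\Big(-\sum_{b=1}^d\frac{y_b}{K-b+1}\Big).$$
We first prove two inequalities. With $\bar y=\frac1K\sum_by_b$, they read
$$\frac1K\sum_{d=1}^KP_d(y)(1+y_d)\ge1-\frac2K, \tag{4}$$
$$\frac1K\sum_{d=1}^KP_d(y)\ge\frac{1+(1-\bar y)^2}2-\frac2K. \tag{5}$$

For Eq. (4), observe that
$$(K-d+1)P_{d-1}-(K-d)P_d=P_{d-1}\Big(1+y_d\,\frac{K-d}{K-d+1}\Big)\le P_{d-1}(1+y_d).$$
Summed over $d$, the left side telescopes to $K$. Replacing each $P_{d-1}$ by $P_d$ on the right lowers the sum by at most $2\sum_d(P_{d-1}-P_d)\le2$. This proves Eq. (4).

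For Eq. (5), let $z_d=\frac1K\sum_{b\le d}y_b$, so that $z_d\le d/K$. Then
$$1-\frac{y_b}{K-b+1}=1-\frac{z_b-z_{b-1}}{1-(b-1)/K}\le\frac{1-z_b}{1-z_{b-1}},$$
and hence $P_d\le1-z_d$. It follows that
$$\frac1K\sum_dy_dP_d\le\sum_d(z_d-z_{d-1})(1-z_d)\le\int_0^{\bar y}(1-z)\,dz=\bar y-\frac{\bar y^2}2.$$
Subtracting this from Eq. (4) proves Eq. (5).

For $m=1$, every $y_b$ equals $1$, and Eq. (5) gives the claim.

For $m=2$, write $y_b=y_1(b)$. Every slot takes its decoy from one of the two sweeps, so the vector $y_2(b,\cdot)$ has mean $1-y_b$. Conditioning on $d_1=b$ and applying Eq. (5) to that vector gives
$$\mathbb E[e^{-X}]\ge\frac1K\sum_bP_b(y)\,\frac{1+y_b^2}2-\frac2K.$$
Let $t=\sqrt2-1$. Since $t^2+2t=1$,
$$\frac{1+y_b^2}2-t(1+y_b)=\frac{(y_b-t)^2}2\ge0.$$
By Eq. (4), $\mathbb E[e^{-X}]\ge t(1-2/K)-2/K\ge t-3/K$. ∎

**Proof of Lemma 7.** The variables $A_j$ and $B_j$ depend only on the owner. Averaging over the independent fair coins gives
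$$\mathbb E[e^{-X}\mid\omega]=\prod_{j=1}^me^{-(A_j+B_j)/2}\cosh\frac{A_j-B_j}2.$$
By Jensen's inequality and Lemma 5,
$$\mathbb E[e^{-X}]\ge\exp\Big(-1+\sum_{j=1}^m\mathbb E\Big[\ln\cosh\frac{A_j-B_j}2\Big]\Big). \tag{6}$$

Condition on $d_1,\dots,d_{j-1}$, which fixes $A_j\in[0,1]$. If $d_j\le KA_j/3$, then $y_j\le1$ implies
$$B_j\le\frac{d_j}{K-d_j+1}\le\frac{A_j}2.$$
This event has conditional probability at least $A_j/3-1/K$.

Next, $\tanh z\ge z-z^3/3$ for $z\ge0$, so $\ln\cosh z\ge z^2/2-z^4/12$. In particular, $\ln\cosh(A_j/4)\ge A_j^2/33$. Since $\ln\cosh$ is nonnegative and increasing in $|z|$,
$$\mathbb E\Big[\ln\cosh\frac{A_j-B_j}2\Big]\ge\frac{\mathbb E[A_j^3]}{99}-\frac1{33K}.$$

By convexity and $\sum_j\mathbb E[A_j]=1$, we have $\sum_j\mathbb E[A_j^3]\ge1/m^2$. Substituting into Eq. (6) and using $e^z\ge1+z$ yields
$$\mathbb E[e^{-X}]\ge\frac1e\Big(1+\frac1{99m^2}-\frac m{33K}\Big).$$
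The claim follows because $99e<270$. ∎

**Proof of Theorem 2.** Let $\eta=\epsilon/5$. Take $\pi=1$ if $m\le2$, and $\pi=1/2$ otherwise. Choose $K=\lceil4m/\eta\rceil$ and $L=\lceil2/\eta\rceil$.

Condition on the orders. By Lemmas 5–7, any fixed solution of decoys covers each RR set with probability at most $\psi_m+\eta$. Given the hidden positions, these events are independent across RR sets.

There are at most $(mD)^r$ such solutions. Set
$$N=\Big\lceil\frac{r\ln(mD)+\ln(1/\eta)}{2\eta^2}\Big\rceil.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ none of them covers more than $(\psi_m+2\eta)N$ RR sets.

Let $c_0=(\eta/(mr))^2$ and $D\ge r/\eta$. By Lemma 4, an algorithm that uses at most $c_0D$ bits outputs only decoys with probability at least $1-2\eta$. Coverage never exceeds $N=\Lambda_{\mathcal R}(O)$, so the expected coverage is at most $(\psi_m+5\eta)N$. This bound holds for every choice of the orders, and hence also after averaging over them. ∎
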